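# Plasticity Rules with Limited Feedback: A Dichotomy for the Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse sees its own input and whatever feedback is broadcast to it. How much must that feedback say? We answer this question for a linear output layer with 0/1 inputs and a fixed number of classes, trained on examples of margin $\gamma$ in adversarial order. Each mistake triggers a signal from a finite alphabet, whose distribution depends on the true and the predicted class. We prove that there are only two possibilities: (a) an additive plasticity table makes $\gamma^{-O(1)}$ mistakes in expectation; or (b) every deterministic local rule, even one with unlimited memory and computation, can be forced to make $\exp(\Omega(1/\gamma^2))$ mistakes. The latter bound is tight up to the constant in the exponent. An explicit linear condition tells the two cases apart, and a noiseless signal falls under (a) exactly when it identifies both classes. In particular, the best such rule that is told only the true label of each mistake makes $O(1/\gamma^2)$ mistakes with two classes, and $\exp(\Theta(1/\gamma^2))$ with three.

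## 1 Introduction

Animals learn to choose among many alternatives by adjusting synapses, each of which observes very little. The paper *Learning with Plasticity Rules: Generalization and Robustness* [Anonymous, 2021], henceforth LPR, proposes to learn the rules for these adjustments. Its output layer rule is a table indexed by the firing of the presynaptic neuron and by whether the postsynaptic neuron represents the true label. With two classes the Perceptron is such a table, and this is the basis of the convergence analysis in LPR.

The MNIST experiments in LPR have ten classes. By default they update only the neurons of the true and the predicted class. Appendix C.4 of LPR also considers a more plausible alternative, which applies the table to *all* output edges and so does not use the predicted class. It reports comparable accuracy. Does the Perceptron's guarantee extend to this alternative? If not, could a richer rule, with a long memory or a small network inside each synapse, restore it?

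**Why three classes?** With two classes, the true label of a mistake reveals the prediction. With three, it leaves one bit undetermined. A central learner can compute this bit from the weights and the input. A synapse, which sees one coordinate of the input, cannot. We show that the loss of this bit is exponentially costly.

**Summary of Results.** We begin with six linearly separable points that no additive table applied to all edges ever classifies correctly (Theorem 1). We then consider all finite feedback signals, noisy or not, that depend on the true and the predicted class, and identify a linear obstruction which we call *ambiguity*. For a fixed number of classes and examples in adversarial order, we prove the following.

1. If the feedback is ambiguous, every deterministic local rule on $n$ binary inputs can be forced to make $e^{\Omega(n)}$ mistakes. This holds on data with margin $\Omega(1/\sqrt n)$ and $O(1)$ active inputs per example (Theorem 2).
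2. A local exhaustive search matches this bound, up to the constant in the exponent (Theorem 3).
3. If the feedback is not ambiguous, an additive table makes polynomially many mistakes in expectation (Theorem 4).

Thus, whenever any such rule has a worst-case bound of $\exp(o(1/\gamma^2))$, a table has a polynomial one.

### 1.1 Related work

**Local Rules.** Maass and Turán [1994] proved exponential lower bounds for a restricted family of distributed rules for one threshold gate. Servedio [2002] proved PAC lower bounds for the Perceptron and Winnow, and conjectured that no local algorithm learns threshold functions efficiently. These works concern two classes, where the Perceptron is polynomial in $1/\gamma$. Diakonikolas et al. [2026] show that the multiclass Perceptron can be slow on Gaussian data, which have no margin. Shen et al. [2021] test Perceptron variants that never weaken the predicted class, and analyze one under a condition stronger than linear separability. We know of no earlier lower bound, superpolynomial in $1/\gamma$, for local rules with unrestricted memory. The view of feedback to synapses as a channel appears in Baldi and Sadowski [2016].

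**Partial Feedback.** Bandit multiclass learning, where the true label is withheld, is a close relative of our setting [Kakade et al., 2008]. With $L$ classes, an unrestricted learner makes $\tilde O(L/\gamma^2)$ mistakes [Daniely and Helbertal, 2013]. Beygelzimer et al. [2019] give an efficient kernel algorithm, and a lower bound for algorithms that discard the examples on which they err. Braverman et al. [2026] study bandit counterexamples for general concept classes. None of these works imposes locality. Our rules may use every example, and our lower bound holds even when every true label is revealed.

**Techniques.** Estimating the Perceptron update from feedback is the idea of Kakade et al. [2008]. Classifying feedback by a linear condition follows the theory of partial monitoring [Piccolboni and Schindelhauer, 2001], and our construction of tables in stages is a form of facial reduction [Borwein and Wolkowicz, 1981]. The lower bound uses dependent rounding [Srinivasan, 2001] and the two-point inequality of Bonami [1970]. It derives concentration from a Hölder-type inequality, as do Gavinsky et al. [2015].

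## 2 Learning with Limited Feedback

The output layer has $n$ inputs, $L\ge2$ classes, and weights $W\in\mathbb R^{L\times n}$ with columns $w_1,\dots,w_n$. On input $x\in\{0,1\}^n$ it predicts the class $\hat y$ maximizing $(Wx)_{\hat y}$, with ties going to the smallest index.

**Data sets.** A set of labeled examples has *margin* $\gamma$ if some $W^*\ne0$ satisfies
$$(W^*x)_y-(W^*x)_c\ \ge\ \gamma R\,\|W^*\|_F$$
for every example $(x,y)$ and every $c\neq y$. Here $R>0$ is the largest Euclidean norm of an example. An adversary fixes the data set and presents examples from it, with repetition. The adversary knows the rule and everything that has happened so far.

**Feedback.** A *confusion* is a pair $j=(y_j,\hat y_j)$ of distinct classes, the true one and the predicted one. Write $g_j=e_{y_j}-e_{\hat y_j}\in\mathbb R^L$. A *channel* $K$ assigns to each confusion $j$ a distribution $K(\cdot\mid j)$ on a finite alphabet $\Phi$. After a mistake with confusion $j$, a fresh signal $\varphi\sim K(\cdot\mid j)$ is broadcast to all synapses. After a correct prediction, the synapses are told that it was correct, along with the label.

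**Rules.** A *local rule* sets
$$w_i=F_i(\text{all past values of }x_i,\ \text{all past broadcasts}),$$
where the $F_i$ are arbitrary deterministic functions. They may differ between inputs and may depend on $n$, $K$ and $\gamma$. In particular, the $L$ synapses leaving one input may pool their information.

A *table* is the special case that starts at $W=0$ and, after each mistake, performs
$$W\leftarrow W+\psi(\varphi)\,x^\top$$
for a fixed $\psi:\Phi\to\mathbb R^L$. When the signal is $j$ itself, $\psi(j)=g_j$ gives the multiclass Perceptron, which makes at most $2/\gamma^2$ mistakes on data of margin $\gamma$ [Crammer and Singer, 2003].

Let $M_K(\gamma)$ be the best bound on the expected number of mistakes that local rules can guarantee for all $n$, all data sets of margin $\gamma$, and all adversaries. Constants below depend only on $K$, and hence on $L$.

## 3 Limits of Local Rules

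We first examine the rule of LPR applied to all edges. Starting from zero, it adds $\eta\, r(x_i,\mathbf 1[c=y])$ to each weight $W_{ci}$, where $r$ is a $2\times2$ array. Consider the following data.

| Class 1 | Class 2 | Class 3 |
|---|---|---|
| $(1,0,0,0,0)$ | $(0,1,0,0,0)$ | $(1,0,1,0,0)$ |
| $(1,0,1,1,0)$ | $(0,1,1,1,0)$ | $(0,1,0,1,0)$ |

**Theorem 1.** *These six points are strictly separated by a matrix whose rows sum to zero. For every $r$, every sequence of updates and every choice of step sizes, the rule above misclassifies at least one of them at all times. Both statements remain true if $0$ is recoded as $-1$.*

The reason is that the two points of class 3 deviate in opposite directions from the classes they resemble. A rule that cannot tell which of the two confusions occurred sees these deviations cancel. The next definition captures this cancellation in general.

**Definition.** A channel $K$ is *ambiguous* if there are a nonempty set $J$ of confusions and vectors $D_j\in\mathbb R^L$, $j\in J$, such that
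$$g_j\cdot D_j>0\quad\text{for all }j\in J,\qquad\quad \sum_{j\in J}K(\varphi\mid j)\,D_j=0\quad\text{for all }\varphi\in\Phi. \tag{1}$$

Our main theorem says that memory and computation cannot overcome ambiguity in less than exponential time.

**Theorem 2.** *Let $K$ be ambiguous. There are constants $c_K,C_K>0$ with the following property. For every $n\ge C_K$ and every local rule on $n$ inputs, there are*

- *a data set in $\{0,1\}^n$ with margin $c_K/\sqrt n$ and at most $C_K$ ones per example, and*
- *an adversary that presents examples from this set,*

*such that, with probability at least $1-e^{-c_Kn}$, the first $\lfloor e^{c_Kn}\rfloor$ predictions are all wrong. If $K$ is noiseless, a fixed sequence of examples achieves this.*

For each $j\in J$, the proof builds two kinds of examples, labeled $y_j$ and $\hat y_j$. They differ only through their correlation with secret target weights, so a network ignorant of the secret predicts the same class on both. If that class is not $\hat y_j$ for some $j$, the adversary presents the kind labeled $\hat y_j$, which tells no single input anything about its secret. Otherwise it presents the kind labeled $y_j$ for a random $j$, and (1) cancels the information reaching each input.

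There are two difficulties. First, the weights are unbounded, so a few synapses might decide the prediction. We deal with this by silencing a small fraction of the inputs. Second, the inputs *jointly* can know a great deal about the secret, and their histories become correlated over exponentially many rounds. We prove that their averages nevertheless concentrate, with a bound that does not deteriorate over time.

The dependence on the margin in Theorem 2 is optimal.

**Theorem 3.** *For every channel, some local rule makes at most $(L(L-1))^{1+2/\gamma^2}$ mistakes on every data set of margin $\gamma$.*

## 4 When Tables Suffice

Is ambiguity the only obstruction? It is, and in its absence a synapse needs to store only its weight.

**Theorem 4.** *If $K$ is not ambiguous, there is an integer $\ell\le L(L-1)$ such that, for every $\gamma\in(0,1]$, some table makes $O(\gamma^{-2\ell})$ mistakes in expectation on every data set of margin $\gamma$, against every adversary.*

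The table is obtained from $\ell$ linear programs that involve only $K$. Together, these theorems classify all channels.

**Theorem 5.** *As $\gamma\to0$, we have $M_K(\gamma)=\exp(\Theta(1/\gamma^2))$ if $K$ is ambiguous, and $M_K(\gamma)\le\gamma^{-O(1)}$ otherwise. A noiseless channel is ambiguous if and only if two different confusions produce the same signal.*

| Signal after a mistake | $L=2$ | Fixed $L\ge3$ |
|---|---|---|
| True and predicted class | $O(1/\gamma^2)$ | $O(1/\gamma^2)$ |
| True class only | $O(1/\gamma^2)$ | $\exp(\Theta(1/\gamma^2))$ |
| Predicted class only | $O(1/\gamma^2)$ | $\exp(\Theta(1/\gamma^2))$ |
| Only that a mistake occurred | $\exp(\Theta(1/\gamma^2))$ | $\exp(\Theta(1/\gamma^2))$ |

Table 1: The optimal mistake bound $M_K(\gamma)$ for four noiseless channels.

The lower bound in the second row applies to every deterministic local replacement for the all-edges rule of LPR, however it is parameterized or meta-learned. It is due to locality alone, since a central learner with the same feedback can run the Perceptron.

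Curiously, noise can help. A noiseless channel needs $L(L-1)$ symbols to avoid the exponential bound. A noisy one can manage with $L$: take $K(c\mid j)=(1+g_j\cdot e_c)/L$ and $\psi(c)=Le_c-\mathbf 1$. The mean of $\psi$ is then $g_j$, and the proof of Theorem 4 gives $O(1/\gamma^2)$ expected mistakes.

## 5 Discussion

Meta-learning searches for a good rule within a given feedback architecture. For the output layer, our results say that the architecture alone decides whether a polynomial worst-case guarantee exists. When one does, tables are a large enough space to search.

The lower bound concerns adversarial order, and its constant $c_K$ is very small, so it does not contradict the experiments of LPR. Its proof also uses the fact that a silent input contributes nothing to the scores. What is the classification for $\pm1$ inputs, or for rules with randomness hidden from the adversary? What is the best exponent in Theorem 4? Finally, can a recurrent layer carry the missing information to the output synapses, and at what cost in rounds?

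# Supplementary Material

## A Three lemmas for the lower bound

The first lemma lets us settle every comparison between two scores by lowering the firing rates by a small amount on average. Write $\operatorname{clip}(z)=\max(-1,\min(1,z))$.

**Lemma 1.** *For every integer $m\ge0$ and every $\epsilon\in(0,1]$ there is $\delta=\delta(m,\epsilon)>0$ with the following property. Let $d_1,\dots,d_m$ be real functions on a finite probability space $\Omega$. Then there is $\theta:\Omega\to[0,1]$ with $\mathbb E(1-\theta)\le\epsilon$ such that each $d\in\{d_1,\dots,d_m\}$ satisfies one of:*

*(i) $d=0$ wherever $\theta>0$;*

*(ii) for some $\lambda\neq0$, we have $\lambda d\ge-1$ wherever $\theta>0$, and $\mathbb E[\theta\operatorname{clip}(\lambda d)]\ge\delta$.*

*Proof.* We prove a stronger statement by induction on $m$: given any $\theta_0:\Omega\to[0,1]$, we can take $\theta\le\theta_0$ with $\mathbb E(\theta_0-\theta)\le\epsilon$. The case $m=0$ is trivial. Put $\eta=\epsilon/4$.

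If $\mathbb E[\theta_0\mathbf 1_{d_1\ne0}]\le\eta$, let $\theta_1=\theta_0\mathbf 1_{d_1=0}$. Then (i) holds for $d_1$.

Otherwise let $B>0$ be the largest number with $\mathbb E[\theta_0\mathbf 1_{|d_1|\ge B}]\ge\eta$. Then $\mathbb E[\theta_0\mathbf 1_{|d_1|>B}]<\eta$. Choose $\lambda=\pm1/B$ so that $v=\operatorname{clip}(\lambda d_1)$ has $\mathbb E[\theta_0v]\ge0$. The numbers $A_\pm=\mathbb E[\theta_0\max(\pm v,0)]$ satisfy $A_+\ge A_-$ and $A_++A_-\ge\eta$. Define
$$\theta_1=\begin{cases}0&\text{if }\lambda d_1<-1,\\(1-\eta)\theta_0&\text{if }-1\le\lambda d_1<0,\\ \theta_0&\text{if }\lambda d_1\ge0.\end{cases}$$
Then $\mathbb E[\theta_1v]\ge A_+-(1-\eta)A_-\ge\eta A_+\ge\eta^2/2$.

In both cases $\mathbb E(\theta_0-\theta_1)\le2\eta$. Apply the induction hypothesis to $\theta_1$ and $d_2,\dots,d_m$ with budget $\eta^2/4$. The total loss is at most $2\eta+\eta^2/4\le\epsilon$. The support can only shrink, and $\mathbb E[\theta v]\ge\eta^2/4$ in the second case. So $\delta(m,\epsilon)=\min\{\eta^2/4,\ \delta(m-1,\eta^2/4)\}$ works. □

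The second lemma is the dependent rounding of Srinivasan [2001], followed by Cauchy–Schwarz. We include its short proof.

**Lemma 2.** *Given $\pi\in[0,1]^n$ and a partition of the coordinates into cells, there is a random $x\in\{0,1\}^n$, which we call a* rounding *of $\pi$, such that:*

*(a) $\mathbb Ex=\pi$;*

*(b) $|\sum_{i\in I}(x_i-\pi_i)|\le1$ always, for every cell $I$;*

*(c) $\mathbb E\prod_if_i(x_i)\le\prod_i(\mathbb Ef_i(x_i)^2)^{1/2}$ for all $f_i:\{0,1\}\to[0,\infty)$.*

*Proof.* While a cell has two fractional coordinates, add $\xi$ to one and subtract it from the other. Here $\xi$ has mean zero and takes the two extreme values that keep both coordinates in $[0,1]$. At the end each cell has at most one fractional coordinate, and we round these independently and without bias. This gives (a) and (b).

Extend each $f_i$ affinely to $[0,1]$. Suppose first that the $f_i$ are all nondecreasing, or all nonincreasing. Their product is then concave in $\xi$ at each step, and the final rounding preserves its expectation. Hence $\mathbb E\prod f_i(x_i)\le\prod\mathbb Ef_i(x_i)$. In general, split the product into its nondecreasing and its decreasing factors, apply Cauchy–Schwarz, and use this bound for the squares. □

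The third lemma shows that a hidden variable creates only limited dependence among inputs that rarely fire.

**Lemma 3.** *Let $k,\beta\ge1$, $q=4\beta^2k$ and $n\ge q$. Let $j$ be a random index and, given $j$, let $x$ be a rounding of $\pi(j)$. Suppose that $p_i=\mathbb E\pi_i(j)$ satisfies $p_i\le k/n$, and that $|\pi_i(j)-p_i|\le\beta p_i$ almost surely. Then for all $f_i\ge0$,*
$$\mathbb E\prod_if_i(x_i)\le\prod_i\big(\mathbb Ef_i(x_i)^q\big)^{1/q}.$$

*Proof.* Put $H_i=f_i^{q/2}$, $G_i=\mathbb E[H_i(x_i)\mid j]$ and $\rho=2n/q\ge2$. Since $q/2\ge2$, Lemma 2(c) and monotonicity of norms give $\mathbb E[\prod f_i\mid j]\le\prod G_i^{2/q}$. Hölder's inequality with $n$ equal exponents then gives
$$\mathbb E\prod_i f_i\le\prod_i\big(\mathbb EG_i^{\rho}\big)^{1/n}=\prod_i\|G_i\|_\rho^{2/q}.$$
It remains to show that $\|G_i\|_\rho^2\le\mathbb EH_i^2$.

Let $\mu=\mathbb EH_i$ and $\Delta=H_i(1)-H_i(0)$. The variable $G_i-\mu=(\pi_i(j)-p_i)\Delta$ has mean zero and absolute value at most $B=\beta p_i|\Delta|$. Therefore
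$$\|G_i\|_\rho^2\le\Big(\frac{|\mu+B|^\rho+|\mu-B|^\rho}{2}\Big)^{2/\rho}\le\mu^2+(\rho-1)B^2 .$$
The first step is convexity. The second is Bonami's two-point inequality, valid for all real $\mu,B$ and all $\rho\ge2$. Finally, as $p_i\le k/n\le1/4$,
$$\rho B^2=\frac{n}{2k}\,p_i^2\Delta^2\le\frac{p_i\Delta^2}{2}\le p_i(1-p_i)\Delta^2=\operatorname{Var}H_i.\qquad\square$$

## B Mathematical proofs

**Proof of Theorem 1.** Take the rows $(1,-3,-2,2,2)$, $(-3,1,2,-2,2)$ and $0$. The score vectors on the three classes are $(1,-3,0)$, $(-3,1,0)$ and $(-1,-1,0)$. Since the rows sum to zero, recoding $0$ as $-1$ doubles the scores.

Let $U_1,U_2,U_3$ be the rows of the learned matrix, and let $z=e_3-e_4$. An example of class 3 changes $U_1$ and $U_2$ equally. Any other example has $x_3=x_4$, so it changes columns 3 and 4 equally. Thus $(U_1-U_2)\cdot z=0$ at all times.

Suppose that all six points are classified correctly. Then $U_1-U_3$ has nonnegative inner product with the midpoint of class 1, and negative inner product with the first point of class 3. That point is the midpoint plus a positive multiple of $z$, so $(U_1-U_3)\cdot z<0$. The second point of class 3 is the midpoint of class 2 minus a positive multiple of $z$, so likewise $(U_2-U_3)\cdot z>0$. Hence $(U_1-U_2)\cdot z<0$, a contradiction. □

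**Proof of Theorem 2.** Fix $J$ and $(D_j)$ as in (1), scaled by a common factor so that every $\|D_j\|_1\le1$. Let
$$\alpha(j\mid\varphi)=\frac{K(\varphi\mid j)}{\sum_{j'\in J}K(\varphi\mid j')}\qquad(j\in J)$$
whenever the denominator is positive, and let $1/\beta$ be the smallest positive value of $\alpha$. With $\delta(\cdot,\cdot)$ from Lemma 1, define
$$\Gamma=\frac{\min_{j\in J} g_j\cdot D_j}{6(|J|+1)},\qquad \delta=\delta\Big(|J|\tbinom L2,\ \Gamma/4\Big),\qquad\tau=\frac{\min(\Gamma,\delta)}{28},$$
$$r=(|J|+1)\tbinom L2,\qquad k=\frac{(4/\tau)^r}{\tau},\qquad q=4\beta^2k.$$
All of these depend only on $K$. By keeping at most $|J|$ inputs permanently silent, we may assume that $|J|+1$ divides $n$. We also assume $n\ge q$.

*Step 1: The target.* Split the inputs into blocks $S$ and $P_j$, $j\in J$, of equal size. Give each input an independent uniform secret $s_i\in\{-1,1\}^L$. The columns of $W^*$ are
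$$u_i=s_i\quad(i\in S),\qquad\quad u_i=2(e_{y_j}+e_{\hat y_j})-\tfrac12D_j\quad(i\in P_j).$$
The entries of $u_i$, and their pairwise differences, are at most $3$ in absolute value.

For $j\in J$ and $b\in\{0,1\}$, define the firing profile
$$a_i^{j,b}=\begin{cases}1&i\in P_j,\\1+b\,s_i\cdot D_j&i\in S,\\0&\text{otherwise.}\end{cases}$$
It takes values in $[0,2]$. Its *label* is $y_j$ if $b=1$, and $\hat y_j$ if $b=0$. Since $\mathbb Es_i=0$ and $\mathbb Es_is_i^\top=I$,
$$\frac1n\sum_i\mathbb E\big[a_i^{j,b}u_i\big]=\frac{2(e_{y_j}+e_{\hat y_j})+(b-\frac12)D_j}{|J|+1}.\tag{2}$$
In this vector, the entry of the label exceeds every other entry by at least $3\Gamma$.

*Step 2: A simulation.* We define a process that feeds the rule an input and a mistake signal in every round, whether or not a mistake really occurs. Steps 4 and 5 show that it agrees with a legal run for exponentially long.

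Let $h_i\in\{0,1\}^t$ be the history of input $i$ after $t$ rounds. Along with the process we define *reference distributions* $Q_i$ on $\{0,1\}^t$, which depend only on the signals so far. For $t=0$ they are trivial. For a function $f(i,s,h)$ write
$$\langle f\rangle=\frac1n\sum_i\mathbb E_i\,f(i,s,h),$$
where under $\mathbb E_i$ the secret $s$ is uniform and $h\sim Q_i$ is independent of it. Round $t+1$ has four parts.

*(a) Settle the comparisons.* Given the signals so far, $w_i$ is a function of $h_i$. Give the pair $(i,h)$ probability $Q_i(h)/n$. For $j\in J$ and classes $c<c'$, let
$$d_{j,c,c'}(i,h)=\mathbf 1[i\in P_j\cup S]\,\big(w_i(h)_c-w_i(h)_{c'}\big).$$
Apply Lemma 1 to these functions with $\epsilon=\Gamma/4$, obtaining $\theta(i,h)$. In case (i), say that $c$ and $c'$ *tie* for $j$. In case (ii), say that $c$ *beats* $c'$ for $j$ if $\lambda>0$, and that $c'$ beats $c$ if $\lambda<0$. Let $c_j$ be the smallest class that is unbeaten for $j$, or class 1 if there is none.

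Let $\mathcal V$ consist of the functions $\operatorname{clip}(\lambda d_{j,c,c'})$ arising in case (ii), together with the functions $((u_i)_c-(u_i)_{c'})/3$ for $c<c'$. These are at most $r$ functions of $(i,s,h)$, with values in $[-1,1]$. Note that $\theta$, the classes $c_j$ and the family $\mathcal V$ are all determined by the past signals.

*(b) Choose a profile.* If $c_j\ne\hat y_j$ for some $j\in J$, take the first such $j$ and $b=0$. Otherwise take $j$ uniformly at random from $J$, and $b=1$. In both cases the label $y$ of the profile differs from $c_j$.

*(c) Draw the input and the signal.* Put two inputs in the same cell if they have the same value of $\lfloor v(i,s_i,h_i)/\tau\rfloor$ for every $v\in\mathcal V$. There are at most $(4/\tau)^r=\tau k$ cells. Let $x$ be a rounding of
$$\pi_i=\frac kn\,\theta(i,h_i)\,a_i^{j,b}.$$
Draw $\varphi\sim K(\cdot\mid(y,c_j))$, independently of $x$ given $j$ and the past.

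*(d) Extend the reference distributions.* Let $p_i$ be the probability that $x_i=1$, given the secrets, the first $t$ rounds and the new signal $\varphi$. If $b=0$, then $j$ is determined by the past signals, and
$$p_i=\frac kn\,\theta(i,h_i)\,\mathbf 1[i\in P_j\cup S].$$
If $b=1$, then $j$ has conditional distribution $\alpha(\cdot\mid\varphi)$, and (1) gives $\sum_j\alpha(j\mid\varphi)D_j=0$. Hence
$$p_i=\frac kn\,\theta(i,h_i)\quad(i\in S),\qquad\quad p_i=\frac kn\,\theta(i,h_i)\,\alpha(j'\mid\varphi)\quad(i\in P_{j'}).$$
In every case, once the signals are fixed, $p_i=p_i(h_i)$ is a function of the input's own history alone. Extend $Q_i$ by appending to $h\sim Q_i$ a bit that equals $1$ with probability $p_i(h)$.

These formulas also show that $p_i\le k/n$ and that $|\pi_i-p_i|\le\beta p_i$ almost surely under this conditioning. So Lemma 3 applies to the conditional distribution of $x$.

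*Step 3: Concentration at all times.* We claim that for every $t$, conditionally on the first $t$ signals, all nonnegative functions $f_i$ satisfy
$$\mathbb E\prod_if_i(s_i,h_i)\le\prod_i\big(\mathbb E_if_i^q\big)^{1/q}.\tag{3}$$
For $t=0$ this follows from the independence of the secrets. For the inductive step, fix the first $t+1$ signals. Given the secrets and the first $t$ rounds, Lemma 3 bounds the expected product by $\prod_i\tilde f_i(s_i,h_i)$, where
$$\tilde f_i(s,h)^q=(1-p_i(h))\,f_i(s,h0)^q+p_i(h)\,f_i(s,h1)^q .$$
The distribution of signal $t+1$, given the secrets and the first $t$ rounds, depends only on the earlier signals. Conditioning on it therefore leaves the distribution of the secrets and the first $t$ rounds unchanged, and the induction hypothesis applies to the $\tilde f_i$. By part (d), the reference mean of $\tilde f_i^q$ at time $t$ equals that of $f_i^q$ at time $t+1$. This proves (3).

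Now let $f(i,s,h)\in[-2,2]$ be a function determined by the signals, and put $Y=\sum_if(i,s_i,h_i)-n\langle f\rangle$. Hoeffding's lemma gives $\mathbb E_ie^{z(f-\mathbb E_if)}\le e^{2z^2}$ for all real $z$. By (3), $\mathbb Ee^{zY}\le e^{2nqz^2}$. Markov's inequality with $z=\pm\tau/(4q)$ yields
$$\Pr\big[|Y|>\tau n\big]\le2e^{-\tau^2n/(8q)}.$$

Call a round *typical* if, at its start, $|Y|\le\tau n$ holds for each function $f=\theta\,a^{j,b}v$ with $j\in J$, $b\in\{0,1\}$ and $v\in\mathcal V$. By a union bound, the first $T$ rounds are all typical except with probability at most
$$4|J|\,r\,T\,e^{-\tau^2n/(8q)}.\tag{4}$$

*Step 4: A typical round is a real mistake.* We have $\sum_i\pi_i\le2k$, and so $\sum_ix_i\le2k+\tau k\le3k$ by Lemma 2(b). For $v\in\mathcal V$ write $v_i=v(i,s_i,h_i)$. Within a cell these values differ by at most $\tau$. Replacing them by one representative per cell gives
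$$\Big|\sum_i(x_i-\pi_i)v_i\Big|\le\tau k+\tau\sum_i(x_i+\pi_i)\le6\tau k.$$
In a typical round, it follows that
$$\Big|\frac1k\sum_ix_iv_i-\langle\theta\,a^{j,b}v\rangle\Big|\le7\tau\qquad\text{for all }v\in\mathcal V.\tag{5}$$

First we check the label. Let $y$ be the label of the profile, let $c\ne y$, and let $v=((u_i)_y-(u_i)_c)/3$, so that $v$ or $-v$ lies in $\mathcal V$. By (2), $\langle a^{j,b}v\rangle\ge\Gamma$. Since $\langle1-\theta\rangle\le\Gamma/4$ and $|a^{j,b}v|\le2$, we get $\langle\theta a^{j,b}v\rangle\ge\Gamma/2$. As $7\tau\le\Gamma/4$, inequality (5) gives
$$(W^*x)_y-(W^*x)_c\ge\tfrac34k\Gamma.\tag{6}$$

Next we check the prediction. Fix $c<c'$ and let $d=d_{j,c,c'}$. Every active input lies in $P_j\cup S$ and has $\theta(i,h_i)>0$. So in case (i) of Lemma 1, the scores of $c$ and $c'$ are equal.

In case (ii), let $v=\operatorname{clip}(\lambda d)$. The function $\theta v$ does not depend on the secret and vanishes outside $P_j\cup S$. On $P_j\cup S$, the mean of $a^{j,b}$ over the secret is $1$. Hence $\langle\theta a^{j,b}v\rangle=\langle\theta v\rangle\ge\delta$. On active inputs $\lambda d\ge-1$, and thus $\lambda d\ge v$. By (5),
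$$\lambda\big((Wx)_c-(Wx)_{c'}\big)\ge\sum_ix_iv_i\ge k(\delta-7\tau)>0 .$$

So every pair of scores compares as specified in part (a), and the network predicts $c_j$. It makes a mistake with confusion $(y,c_j)$, which is the confusion from which the signal was drawn.

*Step 5: Conclusion.* Take $T=\lfloor e^{c_Kn}\rfloor$. For small enough $c_K$ and large enough $n$, the bound (4) is at most $e^{-c_Kn}$. By averaging, we can fix the secrets so that the failure probability is still at most this value.

Let the data set consist of all pairs $(x,y)$ such that $x$ has at most $3k$ ones and (6) holds for every $c\neq y$. Since $R\le\sqrt{3k}$ and $\|W^*\|_F\le3\sqrt{Ln}$, its margin is $\Omega(1/\sqrt n)$. The adversary follows the simulation until the first atypical round. By Step 4, up to that round the real run has the same distribution as the simulation, and it consists entirely of mistakes on examples from the data set.

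If $K$ is noiseless, all the randomness belongs to the adversary, and any successful outcome is a fixed sequence as required. □

**Proof of Theorem 3.** Keep a first-in, first-out queue of matrices, initially containing only $0$, and predict with the matrix $W$ at its head. After a mistake on $x$, remove $W$ and append the $L(L-1)$ matrices $W+g_jx^\top$, in a fixed order of the confusions. Column $i$ of each matrix depends only on the history of $x_i$ and on the times of the mistakes, so the rule is local.

The matrices form a tree, which is explored breadth first. Call the root *genuine*. When a genuine matrix errs, call its child for the actual confusion genuine too. The queue always contains a genuine matrix. The genuine matrices form a run of the multiclass Perceptron, so their depth is at most $2/\gamma^2$. Depths are nondecreasing along the queue, and so every removed matrix also has depth at most $2/\gamma^2$. There are at most $(L(L-1))^{1+2/\gamma^2}$ such nodes. □

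**Proof of Theorem 4.** We use Gordan's theorem: a linear subspace of $\mathbb R^d$ that contains no vector with all entries positive is orthogonal to some nonzero nonnegative vector.

Let $J_1$ be the set of all confusions. Given a nonempty $J_m$, consider the space
$$Z=\Big\{(D_j)_{j\in J_m}:\ \sum_{j\in J_m}K(\varphi\mid j)D_j=0\text{ for all }\varphi\Big\}.$$
Since $K$ is not ambiguous, the image of $Z$ under $(D_j)\mapsto(g_j\cdot D_j)$ contains no vector with all entries positive. So there are $\lambda_{m,j}\ge0$, not all zero, such that $(\lambda_{m,j}g_j)_{j\in J_m}$ is orthogonal to $Z$. The orthogonal complement of a kernel is the range of the adjoint. Hence some $\psi_m:\Phi\to\mathbb R^L$ satisfies
$$\sum_\varphi K(\varphi\mid j)\,\psi_m(\varphi)=\lambda_{m,j}\,g_j\qquad\text{for all }j\in J_m.$$
With the normalization $\sum_j\lambda_{m,j}=1$, finding $\psi_m$ is a linear program. Put $J_{m+1}=\{j\in J_m:\lambda_{m,j}=0\}$. The sets shrink strictly, so they become empty after $\ell\le L(L-1)$ stages.

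For $\epsilon\in(0,1]$ let $\psi=\sum_{m=1}^\ell\epsilon^{m-1}\psi_m$. Suppose $j$ is removed at stage $m$. Under $K(\cdot\mid j)$ the earlier stages have mean zero, and the later ones contribute $O(\epsilon^m)$. Thus
$$\mathbb E[\psi(\varphi)\mid j]=\omega_j(g_j+z_j),\qquad\omega_j=\epsilon^{m-1}\lambda_{m,j}>0,\qquad\|z_j\|\le C\epsilon.$$
Here $C\ge1$ depends only on $K$, and we take it large enough that also $\|\psi(\varphi)\|\le C$ for all $\varphi$. Choose $\epsilon=\gamma/(4C)$. Then $\|z_j\|\le\gamma/4$, and $\omega=\min_j\omega_j=\Omega(\gamma^{\ell-1})$.

Scaling all examples by a positive constant does not change the predictions of a table, so assume $\|x\|\le1$ and $\|W^*\|_F=1$. With $A=2C^2/(\omega\gamma)$, define the potential
$$\Psi(W)=\sqrt{A^2+\|W\|_F^2}-\langle W,W^*\rangle_F\ \ge0 .$$
At a mistake with confusion $j$ we have $g_j\cdot Wx\le0$ and $g_j\cdot W^*x\ge\gamma$. Taking expectations over the signal, the changes in the two terms satisfy
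$$\mathbb E\,\Delta\langle W,W^*\rangle_F\ge\tfrac34\omega_j\gamma,\qquad\quad\mathbb E\,\Delta\|W\|_F^2\le\tfrac12\omega_j\gamma\|W\|_F+C^2 .$$
By concavity of the square root,
$$\mathbb E\,\Delta\Psi\le\frac{\omega_j\gamma}4+\frac{C^2}{2A}-\frac{3\omega_j\gamma}4\le-\frac{\omega\gamma}4 .$$
The potential starts at $A$ and does not change in correct rounds. So the expected number of mistakes is at most $4A/(\omega\gamma)=8C^2/(\omega\gamma)^2=O(\gamma^{-2\ell})$. □

**Proof of Theorem 5.** If $K$ is ambiguous, apply Theorem 2 with $n=\lfloor c_K^2/\gamma^2\rfloor$, and Theorem 3. Otherwise apply Theorem 4.

Now let $K$ be noiseless. If all confusions produce different signals, the equations in (1) force every $D_j$ to be zero, so $K$ is not ambiguous. In this case the Perceptron is itself a table. If two confusions $j\ne j'$ produce the same signal, take $J=\{j,j'\}$ and $D_j=-D_{j'}=g_j-g_{j'}$. The equations in (1) hold. Since $g_j$ and $g_{j'}$ are distinct vectors of equal length,
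$$g_j\cdot D_j=g_{j'}\cdot D_{j'}=\tfrac12\|g_j-g_{j'}\|^2>0,$$
and $K$ is ambiguous. □
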